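\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{Conjugate Gradient Iterates with Wolfe Steps Need Not Converge on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the iterates of the classical nonlinear conjugate gradient methods converge on a convex function with Lipschitz gradient, such as a Moreau--Yosida regularization. For every sufficient-decrease constant $\delta\in(0,1/2)$ we construct a coercive function of this kind on $\R^{40}$ on which the Fletcher--Reeves, Polak--Ribi\`ere--Polyak, Hestenes--Stiefel, Dai--Yuan, Hager--Zhang and Dai--Kou methods all generate the same sequence, and this sequence has two accumulation points. The methods are run without periodic restarts or safeguards that enforce an angle condition. Every step is the unique exact line search step and satisfies the strong Wolfe conditions. In higher dimension the construction covers L-BFGS with any fixed memory. The bound $1/2$ is sharp: Fletcher--Reeves iterates with exact steps that achieve $\delta=1/2$ converge on every differentiable convex function that has a minimizer. Finally, for every $\delta\in(0,1)$ we give a convex function of two variables with Lipschitz gradient, a minimizer and unbounded level sets, on which BFGS and the untruncated methods of Hestenes--Stiefel type, with exact strong Wolfe steps, do not approach the minimum value.
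\end{abstract}

\section{Introduction}

Nonlinear conjugate gradient (CG) methods for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x)
\end{equation}
use the recursion
\begin{equation}\label{cg}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,
\end{equation}
where $g_k=\nabla F(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The parameters of Fletcher--Reeves (FR), Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Dai--Yuan (DY) are
\begin{equation}\label{betas}
\beta_k^{FR}=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},\quad
\beta_k^{PRP}=\frac{g_{k+1}^\top y_k}{\norm{g_k}^2},\quad
\beta_k^{HS}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k},\quad
\beta_k^{DY}=\frac{\norm{g_{k+1}}^2}{d_k^\top y_k}.
\end{equation}
The conjugate descent (CD) and Liu--Storey (LS) parameters have the same two numerators and the denominator $-g_k^\top d_k$. The Dai--Liao (DL), Hager--Zhang (HZ) and Dai--Kou (DK) parameters add a multiple of $g_{k+1}^\top d_k$ to $\beta_k^{HS}$; see \cite{survey,hz,dk}. Spectral CG methods \cite{bm} also rescale $g_{k+1}$. The step length is commonly required to satisfy the strong Wolfe conditions
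\begin{align}
F(x_{k+1})&\le F(x_k)+\delta\alpha_kg_k^\top d_k,\label{armijo}\\
|g_{k+1}^\top d_k|&\le\sigma|g_k^\top d_k|.\label{curv}
\end{align}
One normally takes $\delta<1/2$, because an exact step on a quadratic satisfies \eqref{armijo} with equality at $\delta=1/2$.

These methods are applied to a nonsmooth convex function $f$ through its Moreau--Yosida regularization
\begin{equation}\label{myr}
F(x)=\min_{z\in\R^n}\Big\{f(z)+\frac1{2\lambda}\norm{z-x}^2\Big\},\qquad\lambda>0,
\end{equation}
which is convex and has a Lipschitz gradient. Jauny and Kumar \cite{source} recently analyzed a spectral DK method of this type with a Wolfe line search. They truncate the conjugate term so that $|\beta_k|\norm{d_k}\le\frac14\norm{g_{k+1}}$, and they assume a bounded level set. Their global theorem states that the gradients tend to zero and that every accumulation point is optimal. They obtain convergence of the whole sequence under strong convexity. The classical global theorems \cite{albaali,gn,dy,hz,dk} likewise concern the gradients.

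For other basic methods, convergence of the iterates on convex problems is understood. It holds for steepest descent with Armijo backtracking \cite{burachik}, and it was recently proved for Nesterov's method \cite{jangryu,bot}. The closest negative result is that of Bolte and Pauwels \cite{bp}. They show that steepest descent with exact line search can spiral forever around the solution set of a smooth coercive convex function. Their result does not involve the conjugate term or a fixed constant in \eqref{armijo}. The counterexamples for CG and BFGS in \cite{powell84,dai02,diao} use nonconvex functions, and the convex counterexample in \cite{dfp} concerns the DFP method.

We therefore ask whether convexity and the Wolfe conditions force CG iterates to converge. The contributions of this paper are as follows.
\begin{enumerate}
\item[(i)] The answer is negative for all the parameters above at once (Theorem \ref{thm:main}). For each $\delta\in(0,1/2)$ there is a coercive convex function on $\R^{40}$ with Lipschitz gradient on which they generate the same nonconvergent sequence. The steps are exact and satisfy \eqref{armijo}, so they satisfy \eqref{curv} for every $\sigma$. Replacing $\beta_k$ by $\max\{\beta_k,0\}$, forming hybrids, or adding Powell's restart test does not change the sequence. A version in dimension $20q$ covers L-BFGS with at most $q-1$ stored pairs.
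\item[(ii)] The range of $\delta$ in (i) cannot be enlarged (Theorem \ref{thm:half}). If exact FR steps satisfy \eqref{armijo} with $\delta=1/2$, the iterates converge on every differentiable convex function that has a minimizer.
\item[(iii)] With unbounded level sets, even the function values can have the wrong limit (Theorem \ref{thm:values}). For each $\delta\in(0,1)$ this happens to BFGS and to the untruncated PRP, HS, LS, DL, HZ and DK methods, with exact steps satisfying \eqref{armijo}, on a convex function on $\R^2$ that has a Lipschitz gradient and a minimizer.
\end{enumerate}
The counterexamples do not cover periodic restarts or safeguards that enforce an angle condition. In particular, (i) applies to the direction of \cite{source} only after its truncation and its restart safeguard are removed.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:constr} contains the construction for (i). Sections \ref{sec:half} and \ref{sec:values} prove (ii) and (iii).

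\section{Preliminaries}\label{sec:prelim}

We use the following standard facts; $H^*$ denotes the convex conjugate of $H$.
\begin{enumerate}
\item[(i)] A proper closed convex function $H$ is $\lambda$-strongly convex if and only if $H^*$ is finite and has a $(1/\lambda)$-Lipschitz gradient.
\item[(ii)] If $F$ is convex with $L$-Lipschitz gradient and $\lambda<1/L$, then \eqref{myr} holds for the finite convex function $f=(F^*-\frac\lambda2\norm{\cdot}^2)^*$. Thus all our examples are Moreau--Yosida regularizations.
\end{enumerate}

A step is \emph{exact} if $g_{k+1}^\top d_k=0$. Put $D_k=d_k/\norm{g_k}^2$ and $t_k=\alpha_k\norm{g_k}^2>0$. The FR method with exact steps then reads
\begin{equation}\label{run}
D_0=-\frac{g_0}{\norm{g_0}^2},\qquad D_{k+1}=D_k-\frac{g_{k+1}}{\norm{g_{k+1}}^2},\qquad g_{k+1}^\top D_k=0,\qquad x_{k+1}=x_k+t_kD_k.
\end{equation}
It follows that
\begin{equation}\label{ident}
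g_k^\top D_k=-1,\qquad\norm{D_k}^2=\sum_{i=0}^k\norm{g_i}^{-2},
\end{equation}
and \eqref{armijo} becomes $F(x_{k+1})\le F(x_k)-\delta t_k$. The next observation allows one sequence to serve many methods.

\begin{proposition}\label{prop:same}
Let $q\ge2$. Suppose that \eqref{run} holds and that $g_i^\top g_j=0$ whenever $0<|i-j|<q$. Along this sequence, each of the following methods produces positive multiples of the FR directions:
\begin{enumerate}
\item[(a)] PRP, HS, DY, CD, LS, DL, HZ and DK, their nonnegative truncations, and maxima, minima and convex combinations of these parameters;
\item[(b)] the spectral method of \cite{bm}, and the method of \cite{source} with exact gradients and without its truncation and restart safeguard;
\item[(c)] L-BFGS \cite{lbfgs} with between $1$ and $q-1$ stored pairs and any initial matrices $\gamma_kI$, $\gamma_k>0$.
\end{enumerate}
Powell's restart test $|g_{k+1}^\top g_k|\ge0.2\norm{g_{k+1}}^2$ \cite{powell77} is never met.
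\end{proposition}

\begin{proof}
We have $d_k^\top y_k=-g_k^\top d_k=\norm{g_k}^2$, $g_{k+1}^\top y_k=\norm{g_{k+1}}^2$ and $g_{k+1}^\top d_k=0$. Hence every parameter in (a) equals $\beta_k^{FR}>0$.

For an exact step, the direction of \cite{bm} is the HS direction multiplied by a positive spectral parameter. In \cite{source} the conjugate parameter is of DK type, and the spectral parameter differs from $1$ by a multiple of $g_{k+1}^\top d_k$. This gives (b).

By \eqref{run} and the orthogonality assumption, $g_{k+1}$ is orthogonal to every stored $s_j$ and to every stored $y_j$ with $j<k$. The two-loop recursion therefore returns $\gamma_{k+1}\big(-g_{k+1}+s_k\,g_{k+1}^\top y_k/s_k^\top y_k\big)$, a positive multiple of the HS direction. This gives (c). The last assertion follows from $g_{k+1}^\top g_k=0$.
\end{proof}

We shall prescribe points, gradients and values first, and obtain the function afterwards. For a family of triples $(x_i,g_i,F_i)$ put
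\[
\Delta_{ij}=F_j-F_i-g_i^\top(x_j-x_i).
\]
The following is a form of the known smooth convex interpolation theorem \cite{thg,alm}. We include the proof because we need its local conclusion.

\begin{lemma}\label{lem:interp}
Suppose that for some $\lambda>0$
\begin{equation}\label{interp}
\Delta_{ij}\ge\lambda\norm{g_i-g_j}^2\qquad\text{for all }i,j.
\end{equation}
Then there is a convex $F:\R^n\to\R$ with Lipschitz gradient such that $F(x_i)=F_i$ and $\nabla F(x_i)=g_i$. If the triples are bounded and $\inf_{j\ne i}\Delta_{ij}>0$ for each $i$, then $F$ can be taken coercive and strictly convex near each $x_i$.
\end{lemma}

\begin{proof}
Let $H_j(p)=p^\top x_j-F_j+\frac\lambda2\norm{p-g_j}^2$ and $H=\sup_jH_j$. By \eqref{interp},
\[
H_i(g_i)-H_j(g_i)=\Delta_{ij}-\tfrac\lambda2\norm{g_i-g_j}^2\ge\tfrac12\Delta_{ij}\ge0.
\]
So $H$ is proper, closed and $\lambda$-strongly convex, $H(g_i)=g_i^\top x_i-F_i$, and $x_i\in\partial H(g_i)$. The function $F=H^*$ has the required values and gradients.

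Under the additional hypotheses $H$ is finite, so $F$ is coercive. The functions $H_j$ are uniformly Lipschitz near $g_i$, so $H=H_i$ near $g_i$. Consequently $F(x)=F_i+g_i^\top(x-x_i)+\norm{x-x_i}^2/(2\lambda)$ near $x_i$.
\end{proof}

In both constructions $x_{k+1}=x_k+t_kD_k$ and $F_{k+1}=F_k-\delta t_k$. In this case
\begin{equation}\label{sum}
\Delta_{ij}=\sum_{k=i}^{j-1}t_k\big(-g_i^\top D_k-\delta\big)\quad(j>i),\qquad
\Delta_{ij}=\sum_{k=j}^{i-1}t_k\big(g_i^\top D_k+\delta\big)\quad(j<i).
\end{equation}

\section{The Proposed Construction}\label{sec:constr}

As in \cite{bp}, we start from a shrinking family of convex sets. Ours are boxes with half-widths $a_l(h)$, where $h$ is the function value. The iterates travel along the edges. At each vertex they take many very short steps, which turn the direction through almost a right angle.

The quantity to control is $r\approx h\norm{D}$. A fixed decrease in $r$ permits a step of fixed length. Traversing an edge in coordinate $l$ changes $r$ by about $ha_l'(h)-2\delta a_l(h)$. This is positive if $\delta<1/2$ and $a_l$ is nearly proportional to $h$. A Lipschitz gradient prevents one half-width from staying proportional to $h$, so seventeen coordinates take turns. The accumulated gain is spent on long steps in a coordinate whose half-width does not tend to zero.

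Throughout this section, $\delta\in(0,1/2)$ and $q\ge2$ are fixed, and $\kappa=1/8$. The positive constants $c$, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $\delta$ and $q$. In particular they do not depend on the initial level $h_1$, which will be taken small.

\subsection{The half-widths}

\begin{lemma}\label{lem:walls}
There are smooth functions $a_0,\dots,a_{18}$ on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] $a_l(h)\asymp h^\kappa$ for $l\le17$, and $a_{18}=1+a_0$. For every $l$,
\[
a_l'(h)\asymp h^{\kappa-1},\qquad-a_l''(h)\asymp h^{\kappa-2},\qquad a_l'(3h/4)\le2a_l'(h).
\]
\item[(b)] For each $h>0$, at least two indices $l\in\{1,\dots,17\}$ satisfy $ha_l'(h)\ge(\delta+\frac12)a_l(h)$.
\item[(c)] For every $l$ and all $h,h'>0$,
\[
h'-h-\frac{a_l(h')-a_l(h)}{a_l'(h)}\ge c\,\frac{(h-h')^2}{\max\{h,h'\}}.
\]
\end{enumerate}
\end{lemma}

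\begin{proof}
For $\omega\in(0,1)$ let
\[
a_0(h)=\sum_{i\in\mathbb Z}\omega^{\kappa i}\frac h{h+\omega^i},\qquad a_l(h)=a_0(\omega^{l/17}h)\quad(1\le l\le17),\qquad a_{18}=1+a_0.
\]
The series and its derivatives converge locally uniformly. We have $a_0,a_0',-a_0''>0$ and $a_0(\omega h)=\omega^\kappa a_0(h)$, which gives the three order estimates in (a). Termwise comparison gives $a_0'(3h/4)\le\frac{16}9a_0'(h)$.

For (b), the term $i=0$ and two geometric series give
\[
ha_0'(h)\ge\frac h{(1+h)^2},\qquad a_0(h)\le\frac h{1-\omega^{1-\kappa}}+\frac{\omega^\kappa}{1-\omega^\kappa}.
\]
Since $2/17<\kappa$, we can fix a closed interval $J\subset(0,\kappa)$ of length $2/17$. For $h=\omega^\tau$, the quotient of the two right-hand sides tends to $1$ as $\omega\to0$, uniformly in $\tau\in J$. Fix $\omega$ so small that it is at least $\delta+\frac12$. By the scaling relation, $ha_0'(h)\ge(\delta+\frac12)a_0(h)$ whenever $\tau\in J+\mathbb Z$. For every real $\tau$, at least two of the numbers $\tau+l/17$, $1\le l\le17$, lie in $J+\mathbb Z$. This proves (b).

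By (a), there is $c\in(0,1]$ with $-a_l''(s)/a_l'(s)\ge c/s$. For $h'<h$ the left side of (c) is
\[
\int_{h'}^h\Big(\frac{a_l'(s)}{a_l'(h)}-1\Big)ds\ge\int_{h'}^h\big((h/s)^c-1\big)ds\ge c\int_{h'}^h\frac{h-s}h\,ds.
\]
For $h'>h$ it is at least $\int_h^{h'}(1-(h/s)^c)\,ds\ge c\int_h^{h'}\frac{s-h}{h'}\,ds$.
\end{proof}

\subsection{The sequence of vertices}

We index the coordinates of $\R^{19}$ by $0,\dots,18$. We shall choose levels $h_1>h_2>\cdots$ and indices $j_1,j_2,\ldots\in\{1,\dots,18\}$. Put $j_0=0$. Let $\varsigma^1=(1,\dots,1)$, and obtain $\varsigma^{m+1}$ from $\varsigma^m$ by changing the sign of coordinate $j_m$. For $m\ge1$ define
\begin{equation}\label{vertices}
V_m=\big(\varsigma^m_la_l(h_m)\big)_l,\qquad W_m=\big(\varsigma^m_la_l'(h_m)\big)_l,\qquad U_m=\delta\,\frac{V_{m+1}-V_m}{h_m-h_{m+1}}.
\end{equation}
Let $U_0$ be the positive multiple of $e_0$ for which $h_1\norm{U_0+W_1/2}=8$. It exists when $h_1$ is small.

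\begin{lemma}\label{lem:vertices}
For all sufficiently small $h_1$, the levels and indices can be chosen so that:
\begin{enumerate}
\item[(a)] for every $m\ge1$ we have $j_m\ne j_{m-1}$ and
\[
P_m:=\norm{U_{m-1}+W_m/2}=\norm{U_m+W_m/2},\qquad7\le h_mP_m\le9;
\]
\item[(b)] $ch_m^{1+\kappa}\le h_m-h_{m+1}\le h_m/4$, and hence $h_m\to0$;
\item[(c)] $j_m=18$ for infinitely many $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_m=h_mP_m$. We maintain the hypothesis that $7\le r_m\le8+\delta$, and that $r_m<8$ if $j_{m-1}=18$. It holds for $m=1$.

Suppose it holds at $m$, and write $h=h_m$. If $r_m\ge8$, take $j_m=18$. Otherwise take an index $j_m\ne j_{m-1}$ as in Lemma \ref{lem:walls}(b). Write $j=j_m$.

Regard $U_m$ as a continuous function of $h'=h_{m+1}$. Its $j$th coordinate is $-\varsigma_j^mb$, where
\[
b=\delta\,\frac{a_j(h)+a_j(h')}{h-h'}.
\]
Thus $\norm{U_m}\to\infty$ as $h'\uparrow h$. At $h'=3h/4$ we have $h\norm{U_m+W_m/2}\le8\delta+O(h^\kappa)<7$. We can therefore choose $h'\in(3h/4,h)$ with $\norm{U_m+W_m/2}=P_m$.

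The other coordinates of $U_m$, and all coordinates of $W_m$ and $W_{m+1}$, are $O(h^{\kappa-1})$. Since $P_m\asymp1/h$, this gives $b=P_m(1+O(h^\kappa))$ and
\[
P_m=b-\tfrac12a_j'(h)+O(h^{2\kappa-1}),\qquad P_{m+1}=b+\tfrac12a_j'(h')+O(h^{2\kappa-1}).
\]
Consequently
\begin{align}
(h-h')P_m&=\delta\big(a_j(h)+a_j(h')\big)\big(1+O(h^\kappa)\big),\label{drop}\\
r_{m+1}-r_m&=\tfrac12h'\big(a_j'(h)+a_j'(h')\big)-(h-h')P_m+O(h^{2\kappa}).\label{gain}
\end{align}
Equation \eqref{drop} gives the lower bound in (b).

\smallskip
\noindent\textit{Case 1: $j=18$.} Then $r_{m+1}-r_m=-2\delta+O(h^\kappa)$, which lies in $(-1,-\delta)$ for small $h_1$. Since $8\le r_m\le8+\delta$, we get $7<r_{m+1}<8$.

\smallskip
\noindent\textit{Case 2: $j\le17$.} Then $h-h'\asymp h^{1+\kappa}$ by \eqref{drop}. By \eqref{gain} and Lemma \ref{lem:walls}(a),(b),
\begin{equation}\label{pump}
r_{m+1}-r_m=ha_j'(h)-2\delta a_j(h)+O(h^{2\kappa})\asymp h^\kappa.
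\end{equation}
For small $h_1$ this lies in $(0,\delta)$. Since $7\le r_m<8$, the hypothesis is preserved.

\smallskip
It remains to prove (c). If Case 2 occurred for all large $m$, then \eqref{pump} and the boundedness of $r_m$ would give $\sum h_m^\kappa<\infty$. But $h_{m+1}/h_m=1-O(h_m^\kappa)$ in Case 2, so $h_m$ would have a positive limit. This contradicts (b).
\end{proof}

\subsection{Turning at a vertex}

The equality of norms in Lemma \ref{lem:vertices}(a) allows us to pass from $U_{m-1}$ to $U_m$ by FR updates. Inequalities between vectors are understood coordinatewise.

\begin{lemma}\label{lem:turn}
Let $U,U',W\in\R^{19}$ satisfy $\mu:=\min_lW_l>0$, $U'\le U$ and $\norm{U+W/2}=\norm{U'+W/2}$. Suppose that for some index $j$
\[
U_j\ge10\norm W,\qquad-W_l\le U_l\le0\quad(l\ne j),\qquad-W_j\le U'_j\le0.
\]
Then there are $X_0=(U,0),X_1,\dots,X_N=(U',0)$ and $G_i=(\gamma_i,\eta_i)$ in $\R^{19}\times\R$ such that, for $1\le i,i'\le N$,
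\begin{enumerate}
\item[(a)] $G_i^\top X_{i-1}=0$ and $X_i=X_{i-1}-G_i/\norm{G_i}^2$;
\item[(b)] $\gamma_i\ge0$ and $\gamma_i^\top W=1$;
\item[(c)] $\norm{G_i}\le3/\mu$ and $G_i^\top G_{i'}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Reduction to a plane.} Replace coordinate $j$ of $U-U'$ by zero. The resulting vector is nonnegative. It is nonzero, because $|U_j+W_j/2|>|U_j'+W_j/2|$ and the two norms are equal. Let $e'$ be its normalization, and let $\Pi$ be the plane with orthonormal basis $e_j,e'$.

The vectors $U$ and $U'$ have the same component orthogonal to $\Pi$. We keep this component fixed and take $\gamma_i\in\Pi$, so we may work in $\Pi\times\R$. Let $A_0,B,w\in\R^2$ be the coordinates of the projections of $U,U',W$ on $\Pi$. Both coordinates of $w$ are at least $\mu$. The points $A_0$ and $B$ lie on a circle $\Gamma$ with center $-w/2$ and radius at least $10\norm w$. In particular $\norm X\ge9\norm w$ and $\norm{X+w}\ge9\norm w$ on $\Gamma$.

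Write a nonzero $X\in\R^2$ as $\norm X(\cos\psi,-\sin\psi)$, with $\psi=\psi(X)$, and put $\nu(X)=(\sin\psi,\cos\psi)$. The second coordinate of $A_0$ lies in $[-w_2,0]$, so $0\le\psi(A_0)<\pi/4$. The first coordinate of $B+w$ lies in $[0,w_1]$ and its second is at most $w_2$. Since $\norm{B+w}\ge9\norm w$, it follows that $\pi/4<\psi(B+w)\le\pi/2$.

\smallskip
\noindent\textit{Steps on the circle.} For $X\in\Gamma$ define
\[
T(X)=X-\big(\nu(X)^\top w\big)\nu(X).
\]
This reverses the $\nu(X)$-component of $X+w/2$, so $T(X)\in\Gamma$. Moreover $T(X)+w$ is a positive multiple of $X$. Since $0$ and $-w$ are inside $\Gamma$, the map $T$ is an orientation-preserving homeomorphism of $\Gamma$. The point $B^-=T^{-1}(B)$ has $\psi(B^-)=\psi(B+w)$.

The projections on $\nu(X)$ and $\nu(Y)$ differ in operator norm by $|\sin\angle(X,Y)|\le\norm{X-Y}/\norm X$. Hence $T-\mathrm{Id}$ is $\frac19$-Lipschitz on $\Gamma$.

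If $0\le\psi(X)\le\pi/2$, then $\nu(X)\ge0$ and $\mu\le\nu(X)^\top w\le\norm w$. At such points $T$ increases $\psi$ by $\arctan(\nu(X)^\top w/\norm X)$. This increment is bounded away from zero and is at most $\arctan\frac19$. Iterate $A_{i+1}=T(A_i)$, and let $A$ be the last iterate before $\psi$ exceeds $\psi(B^-)$. If $A=B^-$, our chain is $A_0,\dots,A,B$.

\smallskip
\noindent\textit{The last two steps.} If $A\ne B^-$, then
\[
\psi(A)<\psi(B^-)<\psi(T(A))<\psi(B).
\]
These four points lie on an arc that subtends an acute angle at the interior point $0$. The arc is therefore shorter than a semicircle. The chords $[A,T(A)]$ and $[B^-,B]$ cross at a point $C$ inside $\Gamma$. Lift $C$ to a point $\widehat C=(C,\zeta)$ of the sphere in $\Pi\times\R$ that has the same center and radius as $\Gamma$. Our chain is $A_0,\dots,A,\widehat C,B$.

\smallskip
\noindent\textit{Verification.} Let $X,X'$ be consecutive points of the chain, and put $v=X-X'$ and $G=v/\norm v^2$. Both points are on the sphere, so
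\begin{equation}\label{sphere}
2v^\top X=\norm v^2-v^\top w.
\end{equation}
If $X\ne\widehat C$, then $v^\top X=0$ by construction. If $X=\widehat C$, the planar part of $v$ is parallel to $\nu(B^-)$, which is orthogonal to $B+w$. Thus $v^\top X=\norm v^2-v^\top w$, and \eqref{sphere} again gives $v^\top X=0$. This proves (a), and \eqref{sphere} now gives $G^\top w=1$. The planar part of $v$ is always nonnegative, which proves (b).

For the steps on the circle, $\norm v\ge\mu$. For the two steps through $\widehat C$, the triangles $ACB^-$ and $BC\,T(A)$ are similar, so
\[
\frac{\norm{A-C}}{\norm{B-C}}=\frac{\norm{A-B^-}}{\norm{T(A)-T(B^-)}}\in[\tfrac12,2].
\]
Also $\norm{A-C}+\norm{B-C}\ge\norm{A-B}\ge\norm{A-T(A)}\ge\mu$. Both steps therefore have length at least $\mu/3$, which gives $\norm G\le3/\mu$.

Only the steps $v_1=A-\widehat C$ and $v_2=\widehat C-B$ leave the plane, so only their inner product remains to be checked. The planar part of $v_1/\norm{v_1}^2$ is $\gamma=\nu(A)/(\nu(A)^\top w)$, and $\gamma^\top T(A)=-1$. Hence
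\[
v_1^\top v_2=\norm{v_1}^2(-1-\gamma^\top B)=\norm{v_1}^2\gamma^\top\big(T(A)-B\big)\ge0,
\]
because $\gamma$ is a positive multiple of $A-T(A)$ and the inscribed angle at $T(A)$ between $A$ and $B$ is obtuse. This proves (c).
\end{proof}

\subsection{The iterates}

We apply Lemma \ref{lem:turn} at each vertex $m\ge1$. Multiply coordinate $l$ by $\varsigma_l^m$, and take $U=U_{m-1}$, $U'=U_m$, $W=W_m$ and $j=j_{m-1}$. Concavity of the half-widths gives $-\delta W_l\le U_l\le0$ for $l\ne j$, and $U'\le-\delta W\le U$. These inequalities also hold for $m=1$, by the choice of $U_0$. Since $j\ne j_m$ and $h_{m+1}\ge3h_m/4$, Lemma \ref{lem:walls}(a) gives $U'_j\ge-2\delta W_j\ge-W_j$. Finally, $U_j=P_m+O(h_m^{\kappa-1})\ge10\norm W$ for small $h_1$. So the hypotheses hold.

Restore the signs and concatenate the chains. Replace each vector $G\in\R^{20}$ by the $q$ successive vectors
\[
(G,0,\dots,0),\quad(0,G,\dots,0),\quad\dots,\quad(0,\dots,0,G)\ \in(\R^{20})^q.
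\]
Call the resulting sequence $g_1,g_2,\dots$, and let $I_m$ be the set of indices that come from vertex $m$. For $X\in\R^{19}$ write $\overline X=((X,0),\dots,(X,0))$. Define
\[
D_0=\overline U_0,\qquad g_0=-D_0/\norm{D_0}^2,\qquad D_k=D_{k-1}-g_k/\norm{g_k}^2\quad(k\ge1).
\]
Each block of $D_k$ follows the original chain. Therefore $g_k^\top D_{k-1}=0$, and $D_k=\overline U_m$ at the last index of $I_m$. Any $q$ consecutive vectors among $g_1,g_2,\dots$ have disjoint supports, and $g_1,\dots,g_q$ are orthogonal to $D_0$. Thus
\begin{equation}\label{orth}
g_i^\top g_j=0\qquad\text{whenever }0<|i-j|<q.
\end{equation}
By \eqref{ident} and Lemma \ref{lem:vertices}(a),
\[
\sum_{k\in I_m}\norm{g_k}^{-2}=q\big(\norm{U_m}^2-\norm{U_{m-1}}^2\big)=qW_m^\top(U_{m-1}-U_m)=O(h_m^{\kappa-2}).
\]
Together with Lemma \ref{lem:turn}(c), this gives, for $k\in I_m$,
\begin{equation}\label{sizes}
\norm{g_k}=O(h_m^{1-\kappa}),\qquad\norm{D_k}=O(h_m^{-1}),\qquad|I_m|=O(h_m^{-\kappa}).
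\end{equation}

For $k\in I_m$ put $t_k^*=h_m^{2-2\kappa}$. Let $t_k=t_k^*+(h_m-h_{m+1})/\delta$ if $k$ is the last index of $I_m$, and let $t_k=t_k^*$ otherwise. The number $t_0>0$ is chosen below. Define $x_k$ and $F_k$ for all $k\ge0$ by
\[
x_1=\overline V_1,\qquad F_1=h_1,\qquad x_{k+1}=x_k+t_kD_k,\qquad F_{k+1}=F_k-\delta t_k.
\]
By \eqref{vertices}, for $k\in I_m$,
\begin{equation}\label{offset}
x_k=\overline V_m+\sum_{i=1}^{k-1}t_i^*D_i,\qquad F_k=h_m-\delta\sum_{i=1}^{k-1}t_i^*.
\end{equation}
Lemma \ref{lem:vertices}(b) gives
\[
\sum_{l\ge m}h_l^{1-3\kappa}\le c^{-1}\sum_{l\ge m}h_l^{-4\kappa}(h_l-h_{l+1})\le c^{-1}\int_0^{h_m}h^{-4\kappa}\,dh.
\]
Using \eqref{sizes}, we obtain the tail bounds
\begin{equation}\label{tails}
\sum_{i\ge\min I_m}t_i^*\norm{D_i}=O(h_m^{1-4\kappa}),\qquad\sum_{i\ge\min I_m}t_i^*=O(h_m^{2-4\kappa}).
\end{equation}
In particular, the triples $(x_k,g_k,F_k)$ are bounded.

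\begin{lemma}\label{lem:check}
If $h_1$ is small enough and $t_0$ is then large enough, these triples satisfy \eqref{interp} for some $\lambda>0$, and $\inf_{j\ne i}\Delta_{ij}>0$ for each $i$.
\end{lemma}

\begin{proof}
Let $i\ne j$.

\smallskip
\noindent\textit{Case 1: $i,j\in I_m$.} The gradients with indices in $I_m$ have pairwise nonnegative inner products. Since $g_i^\top D_{i-1}=0$ and $g_i^\top D_i=-1$, for $k\in I_m$ we have $g_i^\top D_k\le-1$ if $k\ge i$, and $g_i^\top D_k\ge0$ if $k<i$. By \eqref{sum} and \eqref{sizes},
\[
\Delta_{ij}\ge\delta h_m^{2-2\kappa}\ge c\norm{g_i-g_j}^2.
\]

\noindent\textit{Case 2: $i\in I_{m'}$ and $j\in I_{m''}$ with $m'\ne m''$.} Let $m=\min\{m',m''\}$, and let $(\gamma,\eta)$ be the nonzero block of $g_i$. By Lemma \ref{lem:turn}(b), $\gamma$ is a convex combination of the vectors $\varsigma_l^{m'}e_l/a_l'(h_{m'})$. Coordinate $l$ of $V_{m''}$ has absolute value $a_l(h_{m''})$. Lemmas \ref{lem:walls}(c) and \ref{lem:vertices}(b) therefore give
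\[
h_{m''}-h_{m'}-\gamma^\top(V_{m''}-V_{m'})\ge c\,\frac{(h_m-h_{m+1})^2}{h_m}\ge ch_m^{1+2\kappa}.
\]
By \eqref{sizes}--\eqref{tails}, the left side differs from $\Delta_{ij}$ by $O(h_m^{2-5\kappa})$. Now $2-5\kappa=11/8>10/8=1+2\kappa$. So for small $h_1$,
\[
\Delta_{ij}\ge ch_m^{1+2\kappa}\ge c\norm{g_i-g_j}^2.
\]

\noindent\textit{Case 3: one index is $0$.} For $j\ge1$,
\[
\Delta_{0j}=(1-\delta)t_0+F_j-F_1-g_0^\top(x_j-x_1),
\]
which is at least $1$ for all $j$ when $t_0$ is large. The sign of coordinate $0$ is never changed, so $g_i^\top D_0\ge0$ for $i\ge1$. Hence $\Delta_{i0}=\Delta_{i1}+t_0(\delta+g_i^\top D_0)\ge\delta t_0$. Since the gradients are bounded, \eqref{interp} holds for these pairs after decreasing $\lambda$.

\smallskip
For fixed $i$, the lower bounds in the three cases are bounded away from zero uniformly in $j$.
\end{proof}

\subsection{Failure of convergence}

We can now state the main result.

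\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ and let $q\ge2$ be an integer. There are a coercive convex function $F:\R^{20q}\to\R$ with Lipschitz gradient and a starting point from which the FR method with exact line search generates an infinite sequence with the following properties.
\begin{enumerate}
\item[(a)] Each $x_{k+1}$ is the unique minimizer of $F$ on the line $x_k+\R d_k$. Every step satisfies \eqref{armijo}, and satisfies \eqref{curv} for all $\sigma\ge0$.
\item[(b)] Every method in Proposition \ref{prop:same}, run with exact line search, generates the same sequence.
\item[(c)] $g_k\to0$ and $F(x_k)-\min F=O(k^{-4})$, but $\{x_k\}$ has exactly two accumulation points.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:check} and \ref{lem:interp} provide $F$. The sequence satisfies \eqref{run}, and \eqref{armijo} holds with equality. Since $g_{k+1}^\top d_k=0$ and $F$ is convex, and strictly convex near $x_{k+1}$, this point is the unique minimizer on the search line. This proves (a). Part (b) follows from \eqref{orth} and Proposition \ref{prop:same}.

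By \eqref{sizes}, $g_k\to0$, so every accumulation point is a minimizer. By \eqref{offset} and \eqref{tails}, the vectors $x_k-\overline V_m$, $k\in I_m$, converge. All coordinates of $V_m$ except the last tend to zero. The last has absolute value tending to $1$, and it changes sign infinitely often by Lemma \ref{lem:vertices}(c). Hence there are exactly two accumulation points.

Finally, let $k\in I_m$. By \eqref{offset} and \eqref{tails}, $F(x_k)-\min F=O(h_m)$. By \eqref{sizes} and Lemma \ref{lem:vertices}(b),
\[
k\le\sum_{l\le m}|I_l|=O\Big(\int_{h_{m+1}}^\infty h^{-1-2\kappa}\,dh\Big)=O(h_m^{-1/4}).
\]
Thus $h_m=O(k^{-4})$.
\end{proof}

\begin{remark}
Along this sequence, $\beta_k\norm{d_k}/\norm{g_{k+1}}=\norm{g_{k+1}}\norm{D_k}\asymp h_m^{-\kappa}$ for $k+1\in I_m$. The angle between $d_k$ and $-g_k$ therefore tends to $\pi/2$. The truncation in \cite{source} would be active, so the theorem makes no claim about the truncated algorithm.
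\end{remark}

\section{Convergence at the Critical Constant}\label{sec:half}

The restriction $\delta<1/2$ entered through \eqref{pump}. We now show that it is necessary. On quadratics, Hestenes and Stiefel \cite{hs} proved that the distance to the solution decreases at every step. The energy below plays this role for general convex functions. We conclude by comparing the energies at two accumulation points. That step is Opial's argument, in the form also used in \cite{jangryu,bot}.

\begin{theorem}\label{thm:half}
Let $F:\R^n\to\R$ be convex and differentiable, and suppose that it has a minimizer. Let $\{x_k\}$ be an infinite FR sequence whose steps are exact and satisfy \eqref{armijo} with $\delta=1/2$. Then $\{x_k\}$ converges to a minimizer, and $\norm{x_k-x^\star}\le\norm{x_0-x^\star}$ for every $k$ and every minimizer $x^\star$.
\end{theorem}

\begin{proof}
We use \eqref{run}. Since $F(x_k)-F(x_{k+1})\ge t_k/2$, the following quantities are finite:
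\[
w_k=\norm{g_k}^{-2},\qquad\Lambda_k=\sum_{i\le k}w_i=\norm{D_k}^2,\qquad\tau_k=\frac12\sum_{i\ge k}t_i,\qquad S_k=\sum_{i\le k}w_i\tau_i.
\]
Fix any $z$ with $F(z)\le\lim_kF(x_k)$. By convexity, $g_k^\top(x_k-z)\ge F(x_k)-F(z)\ge\tau_k$. We claim that
\begin{equation}\label{phi}
\varphi_k:=D_k^\top(z-x_k)\ge2\Lambda_k\tau_k-S_k.
\end{equation}
For $k=0$ this says $w_0g_0^\top(x_0-z)\ge w_0\tau_0$. If it holds at $k$, then $t_k=2(\tau_k-\tau_{k+1})$ gives
\begin{align*}
\varphi_{k+1}&=\varphi_k-t_k\Lambda_k+w_{k+1}g_{k+1}^\top(x_{k+1}-z)\\
&\ge2\Lambda_k\tau_{k+1}-S_k+w_{k+1}\tau_{k+1}=2\Lambda_{k+1}\tau_{k+1}-S_{k+1}.
\end{align*}

Put $E_k=4\tau_k(S_k-\Lambda_k\tau_k)$. Then $E_0=0$, and $E_k\ge0$ because $\tau_k$ decreases. Also $E_{k+1}=4\tau_{k+1}(S_k-\Lambda_k\tau_{k+1})$. By \eqref{phi},
\begin{align*}
\norm{x_{k+1}-z}^2-\norm{x_k-z}^2&=-2t_k\varphi_k+t_k^2\Lambda_k\\
&\le4(\tau_k-\tau_{k+1})\big(S_k-\Lambda_k(\tau_k+\tau_{k+1})\big)=E_k-E_{k+1}.
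\end{align*}
So $\norm{x_k-z}^2+E_k$ is nonincreasing and converges. Taking $z=x^\star$ proves the distance bound, and $\{x_k\}$ is bounded.

Any two accumulation points $z,z'$ are admissible choices above, and $E_k$ does not depend on the choice. Hence $\norm{x_k-z}^2-\norm{x_k-z'}^2$ converges. Its limit equals both $-\norm{z-z'}^2$ and $\norm{z-z'}^2$, so $z=z'$. Thus $x_k\to z$.

The gradient of a differentiable convex function is continuous. If $g=\nabla F(z)\ne0$, then \eqref{run} gives $D_k/k\to-g/\norm g^2$, whereas \eqref{ident} gives $\norm{D_k}^2=O(k)$. This contradiction shows that $z$ is a minimizer.
\end{proof}

\begin{remark}
With exact steps the DY and CD methods coincide with FR. For these three methods, exact steps satisfying \eqref{armijo} thus guarantee convergence on all coercive convex functions with Lipschitz gradient, in all dimensions, if and only if $\delta\ge1/2$. For a nonquadratic function, \eqref{armijo} with $\delta=1/2$ is an assumption on the run, since an exact step need not satisfy it.
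\end{remark}

\section{Failure of the Function Values without Bounded Level Sets}\label{sec:values}

With exact steps, the untruncated PRP, HS, LS, DL, HZ and DK directions satisfy
\begin{equation}\label{conj}
y_k^\top d_{k+1}=0,\qquad g_{k+1}^\top d_{k+1}<0.
\end{equation}
So does every direction $d_{k+1}=-H_{k+1}g_{k+1}$ with $H_{k+1}$ symmetric positive definite and $H_{k+1}y_k=s_k$. This includes BFGS and L-BFGS. In the plane, \eqref{conj} determines $d_{k+1}$ up to a positive factor.

It is known that a descent sequence with vanishing gradients need not minimize a convex function with unbounded level sets; see Todd \cite{todd}. We show that the methods just listed can generate such a sequence while satisfying the strong Wolfe conditions. Powell's convergence theorem for BFGS on convex functions \cite{powell76} assumes a bounded level set.

\begin{theorem}\label{thm:values}
For every $\delta\in(0,1)$ there are a convex function $F:\R^2\to\R$ with Lipschitz gradient, attaining its minimum, and a sequence $x_{k+1}=x_k+\alpha_kd_k$ with the following properties. The directions satisfy $d_0=-g_0$ and \eqref{conj}. Every step is exact and satisfies \eqref{armijo}. Moreover,
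\[
g_k\to0,\qquad\norm{x_k}\to\infty,\qquad\lim_{k\to\infty}F(x_k)>\min F.
\]
\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ are positive constants that depend only on $\delta$, and $\varepsilon>0$ is sufficiently small.

\smallskip
\noindent\textit{The data.} For $l\in\mathbb Z$ let $p_l=(-64^{-l},8^{-l})$, so that $p_{l-1}=72p_l-512p_{l+1}$. For $m\in\mathbb Z$ define $Y_m,Z_m\in\R^2$ by
\[
(p_{m-1}^\top Y_m,\ p_m^\top Y_m)=(-1,0),\qquad(p_{m-1}^\top Z_m,\ p_m^\top Z_m)=(0,1).
\]
With $\xi=8^{m-l}$ we have $p_l^\top Y_m=\xi(1-\xi)/56$ and $p_l^\top Z_m=\xi(8-\xi)/7$. In particular $p_{m+1}^\top Y_m=1/512$, and
\begin{equation}\label{signs}
p_l^\top Y_m\le-1\ \ (l<m),\qquad p_l^\top Y_m>0\ \ (l>m),\qquad0\le\frac{p_l^\top Z_m}{p_l^\top Y_m}\le72\ \ (l\ne m).
\end{equation}

For $m\ge1$ put $\varepsilon_m=2^{-m}\varepsilon$, and choose $u_m\in[\frac{1+\delta}2,1]$ to satisfy
\begin{equation}\label{fixed}
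u_m=1-\varepsilon_m(72+512\zeta_{m+1}),\qquad\text{where }\zeta_m=\frac{\varepsilon_m(2+\varepsilon_m)}{2u_m(1+\varepsilon_m)}.
\end{equation}
For small $\varepsilon$ the right-hand side defines a contraction of $[\frac{1+\delta}2,1]^{\mathbb N}$ into itself in the supremum norm, so a solution exists.

The sequence consists of cycles $m=1,2,\dots$ of four steps each. The gradients, directions and step lengths in cycle $m$ are
\[
\begin{array}{lll}
G^1=p_{m-1},&D^1=Y_m+\zeta_mZ_m,&t^1=\varepsilon_m,\\[2pt]
G^2=G^1+(1+1/\varepsilon_m)G^3,\quad&D^2=Y_m+\frac{\varepsilon_m}{2u_m}Z_m,&t^2=\varepsilon_m,\\[2pt]
G^3=2u_mp_m+\varepsilon_mp_{m-1},&D^3=-Y_m/\varepsilon_m-Z_m/u_m,\quad&t^3=\varepsilon_m^3,\\[2pt]
G^4=u_mp_m+\varepsilon_mp_{m-1},&D^4=Y_m/\varepsilon_m,&t^4=\varepsilon_m.
\end{array}
\]
List them consecutively as $g_k,D_k,t_k$, $k\ge0$. Put $x_0=0$, $F_0=0$, $x_{k+1}=x_k+t_kD_k$ and $F_{k+1}=F_k-\delta t_k$. The inner products within a cycle are
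\[
\begin{array}{c|cccc}
&D^1&D^2&D^3&D^4\\\hline
G^1&-1&-1&1/\varepsilon_m&-1/\varepsilon_m\\
G^2&0&-1&-1&-1-2/\varepsilon_m\\
G^3&\varepsilon_m/(1+\varepsilon_m)&0&-1&-1\\
G^4&-\varepsilon_m^2/(2+2\varepsilon_m)&-\varepsilon_m/2&0&-1
\end{array}
\]
The first gradient of the next cycle is $p_m$, which is orthogonal to $D^4$. By \eqref{fixed}, the inner product of $G^4$ with the first direction of the next cycle is $-u_m-\varepsilon_m(72+512\zeta_{m+1})=-1$. Hence, for all $k\ge0$,
\begin{equation}\label{three}
g_k^\top D_k=-1,\qquad g_{k+1}^\top D_k=0,\qquad g_k^\top D_{k+1}=-1.
\end{equation}

\smallskip
\noindent\textit{The interpolation inequalities.} Fix $g=g_i$, and consider the terms of \eqref{sum} that come from cycle $m$.

\smallskip
\noindent\textit{Case 1: $g$ is $G^2$, $G^3$ or $G^4$ of cycle $m$.} By the table, every term is at least $ct_k$.

\smallskip
\noindent\textit{Case 2: $g$ is $G^1$ of cycle $m$, or belongs to an earlier cycle.} Then $g$ is a nonnegative combination of vectors $p_l$ with $l<m$, and its coefficients sum to at least $(1+\delta)/2$. By \eqref{signs}, $\chi:=-g^\top Y_m\ge(1+\delta)/2$ and $-72\chi\le g^\top Z_m\le0$. Steps 1, 2 and 4 each contribute at least $c\varepsilon_m\chi$. Step 3 contributes at least $-C\varepsilon_m^2\chi$. Every sum in \eqref{sum} that contains step 3 also contains step 2, and half of that term absorbs the negative one.

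\smallskip
\noindent\textit{Case 3: $g$ belongs to a later cycle.} Then $g$ is a nonnegative combination of vectors $p_l$ with $l\ge m$, and the coefficient of $p_m$ is at most $3$. By \eqref{signs}, $\chi_m:=g^\top Y_m\ge0$ and $0\le g^\top Z_m\le3+72\chi_m$. Thus
\begin{equation}\label{later}
g^\top D^1\ge0,\qquad g^\top D^2\ge0,\qquad t^3g^\top D^3\ge-C\varepsilon_m^2(\varepsilon_m+\chi_m),\qquad t^4g^\top D^4=\chi_m.
\end{equation}
Steps 1 and 2 each contribute at least $\delta\varepsilon_m$, and step 4 contributes $\delta\varepsilon_m+\chi_m$. Every sum that contains step 3 also contains step 4, and half of that term absorbs the negative one.

\smallskip
It follows that $\Delta_{ij}\ge c\varepsilon_m^3=c\varepsilon^38^{-m}$ for $i\ne j$, where $m$ is the cycle that contains $\min\{i,j\}$. Gradients in cycle $m$ and later cycles have norm at most $C4^{-m}/\varepsilon$. Hence $g_k\to0$, and \eqref{interp} holds for some $\lambda>0$.

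\smallskip
\noindent\textit{The minimizer.} Put $x_\star=x_0-Y_0-Y_{-1}$. Let $g_i$ belong to cycle $m$, and write $\chi_l=g_i^\top Y_l\ge0$ for $l<m$. Either $g_i=p_{m-1}$, or the coefficient of $p_m$ in $g_i$ is at least $1/2$. In both cases $\chi_{m-1}+\chi_{m-2}\ge1/1024$. By \eqref{later} and the table, for small $\varepsilon$,
\begin{equation}\label{gap}
g_i^\top(x_i-x_\star)\ge\sum_{l=-1}^{m-1}\chi_l-C\sum_{l=1}^{m-1}\varepsilon_l^2(\varepsilon_l+\chi_l)-\varepsilon_m^2\ge\frac1{2000}.
\end{equation}
Add the triple $(x_\star,0,F_\star)$ with $F_\star=-1/4000$. Since $-4\varepsilon\le F_i\le0$, we have $\Delta_{i\star}\ge1/4000$ and $\Delta_{\star i}\ge1/5000$. The gradients are bounded, so \eqref{interp} still holds with a smaller $\lambda$.

Lemma \ref{lem:interp} now gives a function $F$ with minimizer $x_\star$ and $\lim F(x_k)-\min F\ge1/5000$. By \eqref{gap} and $g_k\to0$, we have $\norm{x_k}\to\infty$. By \eqref{three}, with $d_k=D_k$ and $\alpha_k=t_k$, the steps are exact and satisfy \eqref{armijo} and \eqref{conj}.

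\smallskip
\noindent\textit{The first direction.} Let $S$ be the matrix whose columns are $D_0$ and a nonzero vector orthogonal to $g_0$. It is invertible, since $g_0^\top D_0=-1$. Replace $F$ by $F(S\,\cdot)$. This replaces $x_k,g_k,D_k$ by $S^{-1}x_k,S^\top g_k,S^{-1}D_k$ and preserves all the conclusions above. In the new coordinates $D_0=(1,0)=-g_0$.
\end{proof}

\begin{remark}
Taking $\delta\ge1/2$ in Theorem \ref{thm:values} shows that Theorem \ref{thm:half} does not extend to the untruncated PRP, HS, HZ or DK methods, or to BFGS started from $H_0=I$.
\end{remark}

\end{document}
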